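\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On Consistent Signal Detection in Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ermakov proved that two bounded sets of signals are distinguishable in Gaussian white noise iff their weak closures are disjoint. We study how much of this remains in the sequence model $y_j=s_j+\epsilon\xi_j$ if the noise is only assumed to be regular, that is, if its shifts by vectors of $\ell_2$ form a dominated family. For a nondecreasing function $M$ vanishing only at zero, the zero signal is indistinguishable from the set $\{\sum_j M(|s_j|)\ge1\}$ in every regular noise iff $\int_0^1M(t)t^{-3}dt=\infty$. Thus no regular noise makes a sphere distinguishable from its center, although the weak topology criterion fails for some noises with mutually equivalent shifts. On a Sobolev ellipsoid, a separation rate $\epsilon v(\log(1/\epsilon))$ with nondecreasing $v\ge1$ is attained in some regular noise iff $v\to\infty$, and in some regular noise with i.i.d.\ coordinates iff $\int_0^\infty v^{-2}<\infty$. In the second case the coordinates can be given a positive density with finite Fisher information.
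\end{abstract}

\subjclass{62G10, 62G20, 60G30}
\keywords{signal detection, distinguishability, quasi-invariant measure, separation rate}
\maketitle

\section{Introduction}

Suppose that a signal $S=(s_j)\in\ell_2$ is observed through $y_j=s_j+\epsilon\xi_j$, $j\ge1$, and that $\epsilon\to0$. For independent standard normal $\xi_j$ this is the white noise model. Ermakov \cite[Theorems 5.3 and 5.4]{er} showed that the existence of tests in this model is governed by the weak topology. Bounded sets admit uniformly consistent tests iff their weak closures are disjoint, and pointwise consistent tests correspond to disjoint weak $F_\sigma$-sets.

The first criterion does not mention the noise, and its sufficiency is true for every noise. We ask how far its necessity extends. Our aims are

to prove a lower bound that needs no independence, moments or finite Fisher information,

to show by examples that this bound is exact on a natural scale of alternatives,

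to find the best separation rates that a non-Gaussian noise can permit.

\smallskip
Some assumption must exclude the case $\xi=0$. We call the noise \emph{regular} if a known signal of norm $o(\epsilon)$ cannot be detected. Equivalently, the model is dominated. In particular, the noise is regular if all signals generate equivalent measures.

Let $M$ be a nondecreasing function on $[0,\infty)$ with $M(0)=0$ and $M(t)>0$ for $t>0$. Put
$$
\Theta_M=\Big\{S\in\ell_2:\ \sum_jM(|s_j|)\ge1\Big\}.
$$
Every $\Theta_M$ contains a sequence converging weakly to zero. By Ermakov's theorem, none of these sets is distinguishable from zero in Gaussian white noise. Our main result, Theorem \ref{main}, says that this conclusion holds in all regular noises iff
\begin{equation}\label{dini}
\int_0^1M(t)\,t^{-3}\,dt=\infty .
\end{equation}
So the exterior of an $\ell_2$-ball is never detectable. Neither is $\Theta_M$ if $M(t)=t^2/\log(1/t)$ near zero. If the logarithm is raised to a power greater than one, $\Theta_M$ becomes detectable in a suitable regular noise.

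The same method applies to approaching alternatives. On a Sobolev ellipsoid of smoothness $\sigma$, the Gaussian separation rate is $\epsilon^{4\sigma/(4\sigma+1)}$ (see Ingster and Suslina \cite{is}). We show that

-- no regular noise permits the rate $\epsilon$,

-- every rate $\rho_\epsilon$ with $\rho_\epsilon/\epsilon\to\infty$ is attained in some regular noise with identity covariance,

-- the rate $\epsilon\log^\theta(1/\epsilon)$ is attained in some regular noise with i.i.d.\ coordinates iff $\theta>1/2$.

\smallskip
The noises in our examples are built for the given function $M$ or the given rate. We do not describe all pairs of sets that are indistinguishable in every regular noise.

For Gaussian noise, the indistinguishability of the exterior of a ball from its center goes back to Ibragimov and Khasminskii \cite{ik}. Burnashev \cite{bu} treated $L_p$-balls, and Janssen \cite{ja} showed that the power of a test is concentrated on finitely many directions. Ermakov \cite{er23} continued the study of uniformly consistent tests through compactness. Marteau and Sapatinas \cite{ms} allow dependent non-Gaussian noise, but they take the worst noise in a class, whereas our lower bounds hold for each noise separately. It is known that an edge of the support changes testing rates in irregular models (Rei{\ss} and Wahl \cite{rw}). Our i.i.d.\ examples use this effect while keeping the Fisher information finite. The recent general criteria of Larsson, Ruf and Ramdas \cite{lrr} and of Boeken, Skapinakis, Genin and Mooij \cite{bs} concern, respectively, closed convex hulls of measures and tests of finite precision. We know of no earlier lower bound for spheres that covers all measurable tests and all dominated shift models.

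Section 2 contains the definitions and the tools. Fixed alternatives are treated in section 3 and approaching alternatives in section 4. The longer proofs are collected in the Appendix.

Positive constants $c,C$ may change from line to line. We write $e_j$ for the unit vectors, $1_J=\sum_{j\in J}e_j$, and $\mu K=\int K\,d\mu$. The variation distance is $\var(P,Q)=\sup_B|P(B)-Q(B)|$.

\section{Preliminaries}

\subsection{General setup. Regular noises}
Let $R^\infty$ carry the product topology and its Borel $\sigma$-field. We observe
$$
y=AS+\epsilon\xi,\qquad S\in\ell_2,\quad 0<\epsilon<1 .
$$
Here $\xi$ is a random element of $R^\infty$ whose law is known and does not depend on $\epsilon$. The operator $A$ is the inclusion of $\ell_2$ in $R^\infty$, with the following exceptions. In section 2, Lemma \ref{walk}, Theorem \ref{main}\,{\sl i} and Theorem \ref{sphere}, it may be any continuous linear map $\ell_2\to R^\infty$.

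Let $\mu_h$ be the law of $Ah+\xi$. Then $z=y/\epsilon$ has the law $\mu_{S/\epsilon}$. A test is a Borel function $K(z)$ with values in $[0,1]$. For a hypothesis $S\in\Theta_0$ and an alternative $S\in\Theta_1$, put
$$
\alpha(K)=\sup_{S\in\Theta_0}\mu_{S/\epsilon}K,\qquad
\beta(K)=\sup_{S\in\Theta_1}\mu_{S/\epsilon}(1-K).
$$
We use the terminology of \cite{er}. The sets are \emph{distinguishable} if $\alpha(K_\epsilon)+\beta(K_\epsilon)\to0$ for some tests $K_\epsilon$. They are \emph{indistinguishable} if $\alpha(K)+\beta(K)\ge1$ for all $K$ and $\epsilon$. Tests are \emph{pointwise consistent} if the error probability tends to zero at each point of $\Theta_0\cup\Theta_1$.

The noise is \emph{regular} if $\var(\mu_h,\mu_0)\to0$ as $\|h\|\to0$. The next fact is standard in the theory of quasi-invariant measures (see Bogachev \cite{bo}).

\begin{proposition}\label{dom}
The noise is regular iff the family $\{\mu_h:h\in\ell_2\}$ is dominated by a $\sigma$-finite measure. In this case let $h_1,h_2,\ldots$ enumerate the finitely supported rational vectors. Then $\lambda=\sum_k2^{-k}\mu_{h_k}$ dominates the family and is equivalent to its shift $\lambda_h$ by $Ah$, for each $h\in\ell_2$.
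\end{proposition}

\begin{proof}
Note that $\var(\mu_h,\mu_{h'})=\var(\mu_{h-h'},\mu_0)$. For a regular noise it follows that $\lambda(B)=0$ iff $\mu_h(B)=0$ for all $h$. This property of $B$ is invariant under the shifts.

Conversely, a dominated family on $R^\infty$ is separable in variation. Hence, for each $\delta>0$, countably many sets $\{h:\var(\mu_h,\mu_{h'})\le\delta\}$ cover $\ell_2$. They are closed, because the variation distance is a supremum over continuous tests. By the Baire theorem one of them contains a ball. Therefore $\var(\mu_h,\mu_0)\le2\delta$ for all small $h$.
\end{proof}

We use Kakutani's theorem \cite{ka} in the following form. The Hellinger affinity of two product measures is the product of the affinities of the factors. Consequently their squared Hellinger distance is at most the sum of the squared distances of the factors. If this sum is finite and corresponding factors are equivalent, the products are equivalent.

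\subsection{Basic technique}
For a regular noise, define operators on $L_2(\lambda)$ by
$$
(U_h\varphi)(x)=\varphi(x-Ah)\,\big(d\lambda_h/d\lambda\big)^{1/2}(x).
$$
They form a unitary group and preserve nonnegativity. The measure $(U_h\varphi)^2\lambda$ is the shift of $\varphi^2\lambda$ by $Ah$. For $\psi=(d\mu_0/d\lambda)^{1/2}$ we have
\begin{equation}\label{hel}
\tfrac12\|U_h\psi-\psi\|^2\le\var(\mu_h,\mu_0)\le\|U_h\psi-\psi\|.
\end{equation}

The first lemma says that a regular noise is close to a noise with bounded Fisher information along the coordinates. It is in the spirit of Maurey's change of density \cite{ma}. A direct proof is given in the Appendix.

\begin{lemma}\label{smooth}
Let the noise be regular and let $\delta>0$. There are $C$ and $\varphi\ge0$ such that $\|\varphi\|\le1$, $\|\varphi-\psi\|\le\delta$, and $\|U_{te_j}\varphi-\varphi\|^2\le Ct^2$ for all $j$ and $t$.
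\end{lemma}

Under differentiability in quadratic mean, a shift by $t$ moves only $o(t^2)$ of the mass to a null set (Le Cam \cite{lc}). We need a version that is uniform over an infinite family of directions. It comes from a discrete form of the Marcinkiewicz square function (see Stein \cite{st}).

\begin{lemma}\label{second}
Let $V_t$, $t\in R$, be a group of unitary operators on an $L_2$-space that preserve nonnegativity. Let $\varphi\ge0$, and put
$$
a(t)=\|V_t\varphi-\varphi\|^2,\qquad b(t)=\|V_t\varphi-2\varphi+V_{-t}\varphi\|^2 .
$$
If $a(t)\le Ct^2$ for all $t$, then
\begin{equation}\label{tel}
\sum_{k\ge1}4^kb(r2^{-k})\le4Cr^2,\qquad r>0 .
\end{equation}
For every measurable function $D$ with $0\le D\le1$,
\begin{equation}\label{leak}
\Big(\int D\,(V_t\varphi)^2\Big)^{1/2}\le b(t)^{1/2}+2\Big(\int D\,\varphi^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The parallelogram identity gives $b(t)=4a(t)-a(2t)$. So the sum of the first $n$ terms in (\ref{tel}) equals $4^{n+1}a(r2^{-n})-4a(r)\le4Cr^2$. For (\ref{leak}), apply the Minkowski inequality to
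$$
0\le V_t\varphi\le(V_t\varphi-2\varphi+V_{-t}\varphi)+2\varphi .\qedhere
$$
\end{proof}

The i.i.d.\ examples are built from one random variable. Let $\zeta$ have the density $2\sin^2\pi x$ on $(0,1)$. Given probabilities $p_0,p_1,\ldots$, let $\eta=2^{-k}\zeta$, where $k$ is chosen independently with probability $p_k$. Then $0<\eta<1$ and
\begin{equation}\label{edge}
P(\eta<t)\ge\sum_{k:\,2^{-k}\le t}p_k .
\end{equation}
For a density $g$ on the line, write $g_t=g(\cdot-t)$ and $a_g(t)=\int(\sqrt{g_t}-\sqrt g)^2$. The bound $a_g(t)\le Ct^2$ holds iff $\sqrt g$ has a weak derivative in $L_2$, that is, iff $g$ has finite Fisher information. For the density of $\zeta$ this derivative has norm $\pi$. The squared Hellinger distance is jointly convex, so the density $g$ of $\eta$ satisfies
\begin{equation}\label{conv}
a_g(t)\le\sum_{k\ge0}p_k\min\{2,\pi^24^kt^2\}.
\end{equation}

\section{Distinguishability of hypotheses in non-Gaussian noise}

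\subsection{Weak topology}
We begin with a class of noises to which Ermakov's criterion extends unchanged. The proof is a routine contiguity argument of the type used by Oosterhoff and van Zwet \cite{oz}.

\begin{thm}\label{iid}
Let the $\xi_j$ be i.i.d.\ with an a.e.\ positive density of finite Fisher information. Bounded sets $\Theta_0,\Theta_1\subset\ell_2$ are distinguishable if their weak closures are disjoint, and indistinguishable otherwise.
\end{thm}

By a theorem of Shepp \cite{sh}, these are exactly the i.i.d.\ noises for which all $\mu_h$, $h\in\ell_2$, are equivalent. The next theorem shows that neither the i.i.d.\ structure nor the equivalence can be omitted, even for regular noises.

\subsection{The lower bound and its exactness}

\begin{thm}\label{main}
Let $M$ be nondecreasing on $[0,\infty)$, with $M(0)=0$ and $M(t)>0$ for $t>0$.

{\sl i.} If (\ref{dini}) holds, then $\{0\}$ and $\Theta_M$ are indistinguishable in every regular noise.

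{\sl ii.} If (\ref{dini}) fails, then $\{0\}$ and $\Theta_M$ are distinguishable in a regular noise with bounded symmetric i.i.d.\ coordinates. They are also distinguishable in a noise for which all $\mu_h$, $h\in\ell_2$, are equivalent.
\end{thm}

\begin{thm}\label{sphere}
Let the noise be regular.

{\sl i.} Every sphere in $\ell_2$ is indistinguishable from its center.

{\sl ii.} There are no pointwise consistent tests of $\|S\|<1$ against $\|S\|=1$.
\end{thm}

All these lower bounds follow from one lemma. We move from the hypothesis to the alternative in small steps along distant coordinates. A step changes the power by little more than $b(t)$, and (\ref{tel}) supplies a step length for which the total change is small.

\begin{lemma}\label{walk}
Let the noise be regular, and let positive integers $m_k$ satisfy $\sum_{k\ge1}4^k/m_k=\infty$. Fix tests $K_1,\ldots,K_q$, positive numbers $r_1,\ldots,r_q,\delta$, and an integer $N$. There are $k\ge1$ and a set $J$ of $m_k$ integers greater than $N$ such that $h=2^{-k}1_J$ satisfies
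$$
|\mu_{r_ih}K_i-\mu_0K_i|\le6\delta,\qquad1\le i\le q .
$$
\end{lemma}

\begin{proof}
Take $\varphi$ from Lemma \ref{smooth} and put $\nu_h=(U_h\varphi)^2\lambda$. For every test $K$ and every $h$,
\begin{equation}\label{app}
|\nu_hK-\mu_hK|\le\|\varphi-\psi\|\,\|\varphi+\psi\|\le2\delta .
\end{equation}
Let $b_j$ be the function $b$ of Lemma \ref{second} for $V_t=U_{te_j}$. Note that $b_j\le16$. We claim that, for a fixed test $K$ and a fixed $t$,
\begin{equation}\label{step}
|\nu_{te_j}K-\nu_0K|\le b_j(t)+o(1),\qquad j\to\infty .
\end{equation}
Given $\gamma>0$, choose a continuous test $K'$ with $\nu_0|K-K'|\le\gamma$. The coordinates of $A$ are continuous linear functionals on $\ell_2$, so $Ae_j\to0$ in $R^\infty$. By dominated convergence, $\nu_{te_j}K'\to\nu_0K'$. By (\ref{leak}),
$$
\nu_{te_j}|K-K'|\le\big(b_j(t)^{1/2}+2\gamma^{1/2}\big)^2\le b_j(t)+16\gamma^{1/2}+4\gamma .
$$
Since $\gamma$ is arbitrary, (\ref{step}) follows.

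Put $B_j(k)=\sum_{i\le q}b_j(r_i2^{-k})$. By (\ref{tel}), $\sum_k4^kB_j(k)\le C'$, where $C'$ does not depend on $j$. Choose $n$ with $\sum_{k\le n}4^k/m_k>C'/\delta$. Then for each $j$ there is $k\le n$ with $B_j(k)\le\delta/m_k$. Fix a value of $k$ that serves for an infinite set $I$ of indices $j$.

We select $m_k$ distinct elements of $I$ greater than $N$, one at a time. Let $J'$ be the set selected so far, and let $h'=2^{-k}1_{J'}$. Apply (\ref{step}) to the tests $K_i(\cdot+r_iAh')$ with $t=r_i2^{-k}$. For all large $j\in I$, adding $j$ to $J'$ changes each number $\nu_{r_ih'}K_i$ by at most $2\delta/m_k$. After $m_k$ steps each total change is at most $2\delta$. It remains to apply (\ref{app}) at $0$ and at $r_ih$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $M$ is monotone, (\ref{dini}) is equivalent to $\sum_k4^kM(2^{-k})=\infty$.

{\sl i.} Put $m_k=\lceil1/M(2^{-k})\rceil$. Then $1/m_k\ge\frac12\min\{1,M(2^{-k})\}$, so $\sum4^k/m_k=\infty$. Apply Lemma \ref{walk} to a single test $K$ with $r_1=1/\epsilon$. The resulting signal $S=2^{-k}1_J$ lies in $\Theta_M$. Hence $\alpha(K)+\beta(K)\ge1-6\delta$ for every $\delta>0$.

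{\sl ii.} Take $p_k=cM(2^{-k})$, $k\ge0$, where $c$ is the normalizing constant. Let the $\xi_j$ be independent copies of $\pm(1-\eta)$, with an independent symmetric sign. By (\ref{conv}) and convexity, their density satisfies $a_g(t)\le Ct^2$. So $\var(\mu_h,\mu_0)\le C\|h\|$ by Kakutani's theorem, and the noise is regular.

The second noise is $\xi+H$, where $H$ is independent of $\xi$ and $P(H=h_k)=2^{-k}$. Its law is the measure $\lambda$ of Proposition \ref{dom}, so all its shifts are equivalent. We treat both noises together, putting $H=0$ for the first.

Let $n_\epsilon=\frac c2\lfloor\log_2\epsilon^{-1/2}\rfloor$. Reject the hypothesis if
$$
\sup_j|z_j|>\tfrac12\epsilon^{-1/2}\qquad\mbox{or}\qquad\#\{j:|z_j|>1\}>n_\epsilon/4 .
$$
If $S=0$, the two statistics are at most $1+\|H\|_\infty$ and $\#\operatorname{supp}H$. These are finite random variables that do not depend on $\epsilon$. Therefore $\alpha\to0$.

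Let $S\in\Theta_M$. If $|s_j|\ge\epsilon^{1/2}$ for some $j$, the first statistic is at least $\epsilon^{-1/2}-1-\|H\|_\infty$. Otherwise, for each $s_j\ne0$, the interval $[\,|s_j|,\,|s_j|\epsilon^{-1/2}]$ lies in $(0,1)$ and contains at least $\lfloor\log_2\epsilon^{-1/2}\rfloor$ points $2^{-k}$. For each of them $2^{-k}\le|s_j|/\epsilon$ and $p_k\ge cM(|s_j|)$. By (\ref{edge}),
$$
P(|s_j/\epsilon+\xi_j|>1)\ge\tfrac12P(\eta<|s_j|/\epsilon)\ge n_\epsilon M(|s_j|).
$$
These events are independent, and their probabilities sum to at least $n_\epsilon$. By the Chernoff bound, more than $n_\epsilon/2$ of them occur with probability at least $1-e^{-n_\epsilon/8}$. Adding $H$ changes the count by at most $\#\operatorname{supp}H$. Both bounds are uniform in $S$, so $\beta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sphere}]
Use Lemma \ref{walk} with $m_k=4^k$, so that $\|h\|=1$.

{\sl i.} For the center $S_0$ and the radius $\rho$, apply the lemma to $K(\cdot+AS_0/\epsilon)$ with $r_1=\rho/\epsilon$.

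{\sl ii.} Let $F_\epsilon(S)=\mu_{S/\epsilon}K_\epsilon$, and suppose that $F_\epsilon(S)\to0$ whenever $\|S\|<1$. We construct finitely supported $S_n$ with $\|S_n\|^2=1-2^{-n}$, starting from $S_0=0$. Given $S_n$, choose $\epsilon_n<2^{-n}$ with $F_{\epsilon_n}(S_n)<1/4$. Apply the lemma to the tests $K_{\epsilon_i}(\cdot+AS_n/\epsilon_i)$ with $r_i=2^{-(n+1)/2}/\epsilon_i$, $0\le i\le n$. It gives a unit vector $h$, with support disjoint from that of $S_n$, such that $S_{n+1}=S_n+2^{-(n+1)/2}h$ satisfies
$$
|F_{\epsilon_i}(S_{n+1})-F_{\epsilon_i}(S_n)|\le2^{-n-2},\qquad 0\le i\le n .
$$
The $S_n$ converge in norm to a unit vector $S$. By regularity each $F_\epsilon$ is norm continuous. Hence $F_{\epsilon_i}(S)\le3/4$ for all $i$, and the tests are not consistent at $S$.
\end{proof}

{\sl Remark.} Since $A$ is arbitrary, Theorem \ref{sphere} covers every dominated linear ill-posed problem, with noise of any law (compare \cite[Theorem 5.5]{er}). It covers $n$ independent repetitions of the observation, with $AS=(S,\ldots,S)$. It also extends Burnashev's theorem. Identify $\ell_2$ with $L_2(0,1)$, and let $Ah$ be the Rademacher series with coefficients $h$. By the Khinchine inequality, $\{\|S\|_{L_p}\ge1\}$ is indistinguishable from zero in every regular noise, for $0<p<\infty$.

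{\sl Remark.} If $\xi\in\ell_2$ almost surely, the statistic $\|y\|$ distinguishes a sphere from its center. Thus Theorem \ref{sphere} contains the classical fact that no probability measure on $\ell_2$ is equivalent to all its shifts (Sudakov \cite{su}).

\subsection{Other spaces of signals}
The Hilbert structure cannot be replaced by an arbitrary norm. Call a noise \emph{regular on $\ell_p$} if $\var(\mu_h,\mu_0)\to0$ as $\|h\|_p\to0$.

\begin{thm}\label{lp}
Let $1\le p<\infty$. The sets $\{0\}$ and $\{S\in\ell_p:\|S\|_p\ge1\}$ are distinguishable in some noise that is regular on $\ell_p$ iff $p<2$.
\end{thm}

\section{Approaching sets of alternatives}

We say that a rate $\rho_\epsilon>0$ is \emph{attained on} a set $W\subset\ell_2$ if there are tests with $\alpha(K_\epsilon)+\beta(K_\epsilon)\to0$ for
$$
\Theta_0=\{0\},\qquad\Theta_1=\{S\in W:\|S\|\ge\rho_\epsilon\}.
$$
The main example is the Sobolev ellipsoid $W_\sigma=\{S:\sum_jj^{2\sigma}s_j^2\le1\}$, $\sigma>0$. It satisfies the assumptions on $W$ in both parts of the next theorem.

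\subsection{Dependent coordinates}

\begin{thm}\label{dep}
{\sl i.} Suppose that, for every finitely supported $h$, the set $W$ contains $\epsilon h$ for all small $\epsilon$. If $\rho_\epsilon$ is attained on $W$ in a regular noise, then $\rho_\epsilon/\epsilon\to\infty$.

{\sl ii.} Let $W$ be compact, let $\rho_\epsilon/\epsilon\to\infty$, and let $\delta>0$. Then $\rho_\epsilon$ is attained on $W$ in a noise with mean zero, identity covariance and mutually equivalent $\mu_h$. This noise consists of independent finite blocks, each with Fisher information matrix at most $1+\delta$ times the identity.
\end{thm}

\begin{proof}
{\sl i.} Suppose that $\rho_\epsilon\le R\epsilon$ along a sequence $\epsilon\to0$. Let $\mathcal H$ be the set of finitely supported vectors of norm $R$. By Lemma \ref{walk}, $\inf_{h\in\mathcal H}|\mu_hK-\mu_0K|=0$ for every test $K$. By the Hahn--Banach theorem in $L_1(\lambda)$, some finite mixture of the measures $\mu_h$, $h\in\mathcal H$, is within variation distance $1/2$ of $\mu_0$. For small $\epsilon$ in our sequence, the finitely many signals $\epsilon h$ belong to $\Theta_1$. Then $\alpha+\beta\ge1/2$ for every test.

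{\sl ii.} We use spherical laws of Kotz type (see \cite{fkn}) whose squared norm has bounded variance. Fix $V\ge\max\{4,4/\delta\}$. In dimension $d\ge V$ put $a=d^2/V$ and $\theta=d/V$, and take the density proportional to
$$
\|x\|^{2a-d}\exp\{-\theta\|x\|^2\}.
$$
Then $T=\|x\|^2$ has the gamma law with shape $a$ and rate $\theta$. Hence $ET=d$, $\Var T=V$ and $ET^{-1}=\theta/(a-1)$. By spherical symmetry the mean is zero and the covariance is the identity. The score is $((2a-d)/T-2\theta)x$. So the Fisher information matrix is the identity multiplied by
$$
\frac\theta d\Big(\frac{(2a-d)^2}{a-1}-4(2a-d)+4a\Big)=\frac{d^2+4d^2/V-4d}{d^2-V}\le1+\frac4V .
$$
The square root of the density is continuously differentiable. Therefore a shift by $h$ has squared Hellinger distance at most $(1+\delta)\|h\|^2/4$. By Kakutani's theorem, any product of such blocks is equivalent to all its $\ell_2$-shifts.

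Choose $\epsilon_m\downarrow0$ such that $\rho_\epsilon\ge m\epsilon$ for $\epsilon\le\epsilon_m$. By compactness, there are integers $0=D_0<D_1<\ldots$ with $D_m-D_{m-1}\ge V$ and $\sum_{j>D_m}s_j^2\le\epsilon_{m+1}^2$ for all $S\in W$ and $m\ge1$. Let the blocks be the intervals $(D_{m-1},D_m]$.

For $\epsilon_{m+1}<\epsilon\le\epsilon_m$, reject if $T_m=\sum_{j\le D_m}(z_j^2-1)>m^2/2$. Let $h$ be the projection of $S/\epsilon$ on the first $D_m$ coordinates. Then
\begin{equation}\label{chi}
ET_m=\|h\|^2,\qquad(\Var T_m)^{1/2}\le(mV)^{1/2}+2\|h\| .
\end{equation}
Under the hypothesis $h=0$, and under the alternative $\|h\|^2\ge m^2-1$. By the Chebyshev inequality, both error probabilities tend to zero uniformly.
\end{proof}

{\sl Remark.} By (\ref{chi}) with $m=1$, bounded Fisher information is compatible, in every finite dimension, with a detection radius that does not depend on the dimension. So Theorem \ref{sphere} is not the limit of a finite-dimensional bound in terms of Fisher information.

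\subsection{Independent identically distributed coordinates}

\begin{thm}\label{rate}
Let $v:[0,\infty)\to[1,\infty)$ be nondecreasing, and let $\rho_\epsilon=\epsilon v(\log(1/\epsilon))$.

{\sl i.} If $\int_0^\infty v^{-2}=\infty$, then $\rho_\epsilon$ is not attained on any $W_\sigma$ in any regular noise with i.i.d.\ coordinates. In fact $\inf_K(\alpha(K)+\beta(K))\to1$ along a sequence $\epsilon\to0$.

{\sl ii.} If $\int_0^\infty v^{-2}<\infty$, there is a symmetric, everywhere positive density of finite Fisher information such that, in the corresponding i.i.d.\ noise, one family of tests attains $\rho_\epsilon$ on every $W_\sigma$, $\sigma>0$.
\end{thm}

{\sl Example.} Let $\theta>1/2$ and $v(x)=(1+x)^\theta$. By Theorem \ref{iid}, the noise of part {\sl ii} has the same distinguishable pairs of bounded sets as Gaussian white noise. Yet it permits the rate $\epsilon\log^\theta(1/\epsilon)$ for every smoothness $\sigma$.

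\section{Appendix}

\begin{proof}[Proof of Lemma \ref{smooth}]
Let $G=\sum_jc_j\gamma_je_j$ be a finite sum with $c_j>0$ and independent standard normal $\gamma_j$. The map $h\mapsto U_h\psi$ is continuous by (\ref{hel}), so $\varphi_G=E\,U_G\psi$ is a well defined Bochner integral. It is nonnegative and has norm at most one. With $s=t/c_j$,
$$
U_{te_j}\varphi_G=E\big[\exp\{s\gamma_j-s^2/2\}\,U_G\psi\big].
$$
This function of $t$ has the derivative $c_j^{-1}E[\gamma_jU_G\psi]$ at zero. By the group property, it has a derivative of the same norm at every $t$. The Bessel inequality for Hilbert space valued functions gives $\sum_j\|E[\gamma_jU_G\psi]\|^2\le E\|U_G\psi\|^2=1$. Writing $f_{j,t}(\varphi)=t^{-2}\|U_{te_j}\varphi-\varphi\|^2$, we obtain
\begin{equation}\label{bes}
\sum_jc_j^2\,\sup_{t\ne0}f_{j,t}(\varphi_G)\le1 .
\end{equation}

By regularity and the Chebyshev inequality, there is $\kappa>0$ such that $E\|G\|^2\le\kappa^2$ implies $E\|U_G\psi-\psi\|\le\delta$. For such $G$ the function $\varphi_G$ belongs to the weakly compact convex set
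$$
\mathcal B=\{\varphi\ge0:\ \|\varphi\|\le1,\ \|\varphi-\psi\|\le\delta\}.
$$
Take a finite set of pairs $(j,t)$ and probabilities $w_{j,t}$ on it. Put $c_j^2=\kappa^2\sum_tw_{j,t}$, omitting the indices with $c_j=0$. Then $\varphi_G\in\mathcal B$, and $\sum w_{j,t}f_{j,t}(\varphi_G)\le\kappa^{-2}$ by (\ref{bes}).

The sum $\sum w_{j,t}f_{j,t}(\varphi)$ is linear in $w$, and it is convex and weakly lower semicontinuous in $\varphi$. Both variables range over compact convex sets. By the minimax theorem \cite{si}, the minimum over $\varphi$ and the maximum over $w$ can be interchanged. So the weakly closed sets $\{\varphi\in\mathcal B:f_{j,t}(\varphi)\le\kappa^{-2}\}$ have the finite intersection property. Any common point is the required function.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lp}]
For $p<2$, take $M(t)=t^p$ and the first noise in the proof of Theorem \ref{main}\,{\sl ii}. The analysis of the test there needed only $\sum_kM(2^{-k})<\infty$. By (\ref{conv}), $a_g(t)\le C|t|^p$. Hence the noise is regular on $\ell_p$.

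The case $p=2$ follows from Theorem \ref{sphere}.

For $p>2$, a noise that is regular on $\ell_p$ is regular. Take $c_1=\dots=c_N=\kappa N^{-1/p}$ in the preceding proof. Then $E\|G\|_p^p=\kappa^pE|\gamma_1|^p$. So, given $\delta>0$, there is $\kappa$ such that $\|\varphi_G-\psi\|\le\delta$ for all $N$. By (\ref{bes}), some $j\le N$ satisfies
$$
\|U_{e_j/\epsilon}\psi-\psi\|\le2\delta+(\epsilon\kappa)^{-1}N^{1/p-1/2}.
$$
Let $N\to\infty$ and then $\delta\to0$. We get $\inf_j\var(\mu_{e_j/\epsilon},\mu_0)=0$, so the sets are indistinguishable.
\end{proof}

The next two proofs use a truncated likelihood ratio. Let the $\xi_j$ be i.i.d.\ with a density $g$ such that $a_g(t)\le Ct^2$. Let $b$ be the function of Lemma \ref{second} for $\varphi=\sqrt g$ and the translations of the line. For $B\ge16$, put $l_t=g_t/g$ on the set $\{g_t\le Bg,\ g>0\}$ and $l_t=0$ elsewhere. Put $\pi_B(t)=\int_{\{g_t>Bg\}}g_t$.

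\begin{lemma}\label{trunc}
We have $l_tg\le g_t$, $E\,l_t(\xi_1)=1-\pi_B(t)$, $\pi_B(t)\le4b(t)$ and $\Var l_t(\xi_1)\le C_Bt^2$.
\end{lemma}

\begin{proof}
The first two statements are immediate. Inequality (\ref{leak}) for the indicator of $\{g_t>Bg\}$ gives $\pi_B^{1/2}\le b^{1/2}+\frac12\pi_B^{1/2}$, which is the third. For the fourth, note that
$$
(l_t-1)^2g\le(1+\sqrt B)^2(\sqrt{g_t}-\sqrt g)^2
$$
holds both on $\{g_t\le Bg\}$ and on its complement, and integrate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iid}]
On bounded sets the weak topology is the topology of $R^\infty$, and the two closures are compact. If they are disjoint, their projections on the first $N$ coordinates are at a positive distance for some $N$. The test that chooses the projection nearer to $(y_1,\ldots,y_N)$ is uniformly consistent.

For the converse it suffices to prove that $h\mapsto\mu_hK$ is weakly continuous on each ball $\|h\|\le R$, for every test $K$.

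Since $\sqrt g$ has a derivative in $L_2$, we have $b(t)=o(t^2)$ as $t\to0$. The family $\{g_t:|t|\le R\}$ is compact in $L_1$. As $g>0$ a.e., it is uniformly absolutely continuous with respect to $g$. The set $\{g_t>Bg\}$ has $g$-measure at most $1/B$, so $\pi_B(t)\to0$ as $B\to\infty$, uniformly in $|t|\le R$. Combine this with $\pi_B\le4b$ for small $t$. For any $\delta>0$ we obtain $B$ such that $\pi_B(t)\le\delta t^2/R^2$ for all $|t|\le R$.

For finitely supported $h$ with $\|h\|\le R$, put $\Lambda(x)=\prod_{h_j\ne0}l_{h_j}(x_j)$. By Lemma \ref{trunc}, $\Lambda\mu_0\le\mu_h$, $\mu_0\Lambda\ge1-\delta$ and $\mu_0\Lambda^2\le\exp\{C_BR^2\}$. So every test $D$ satisfies
$$
\mu_hD\le\delta+\exp\{C_BR^2/2\}\,(\mu_0D)^{1/2}.
$$
The noise is regular by Kakutani's theorem, so this bound extends to the whole ball. Take $D=|K-K'|$, where $K'$ is a continuous test close to $K$ in $L_1(\mu_0)$. We see that on the ball $h\mapsto\mu_hK$ is a uniform limit of the weakly continuous functions $h\mapsto\mu_hK'$.
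\end{proof}

\begin{proof}[Proof of Theorem \ref{rate} {\sl i}]
By regularity, the law of $\xi_1$ is a limit in variation of its convolutions with smooth kernels. So it has a density $g$. There is $\kappa>0$ such that $\var(\mu_h,\mu_0)\le1/2$ for $\|h\|\le\kappa$. For $h=t1_{\{1,\ldots,n\}}$ with $n=\lfloor\kappa^2/t^2\rfloor$, the affinity $(1-a_g(t)/2)^n$ is therefore at least $1/2$. Together with $a_g\le2$, this gives $a_g(t)\le Ct^2$ for all $t$.

Multiply (\ref{tel}) by $r^{-3}$ and integrate over $1\le r\le2$. This gives $\int_0^1b(t)t^{-3}dt<\infty$. Put
$$
L=\log(1/\epsilon),\qquad t=\epsilon^{1/(4\sigma)},\qquad w(L)=b(t)t^{-2}+L^{-2}.
$$
The function $w$ is integrable on $(1,\infty)$ and $v^{-2}$ is not. Hence $v(L)^2w(L)\to0$ along a sequence $L\to\infty$. We work along this sequence and write $v=v(L)$. Eventually $v\le L$.

Let $m=\lceil v^2/t^2\rceil\le2v^2/t^2$ and $n=\lceil L^2\rceil$. Split the first $mn$ coordinates into $m$ groups of size $n$. Choose one coordinate in each group, uniformly and independently. Let $S$ equal $\epsilon t$ at the chosen coordinates and zero elsewhere. Then $\|S\|\ge\rho_\epsilon$. Since $mn\le4L^4\epsilon^{-1/(2\sigma)}$,
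$$
\sum_jj^{2\sigma}s_j^2\le(4L^4)^{2\sigma}\epsilon^{-1}\cdot2\epsilon^2L^2\to0 .
$$
So all these signals eventually lie in $\Theta_1$.

Take $B=16$, and let $\Lambda(x)$ be the product over the groups of the averages of $l_t(x_j)$ within each group. The mixture of the measures $\mu_{S/\epsilon}$ is at least $\Lambda\mu_0$. By Lemma \ref{trunc}, under $\mu_0$ we have
$$
1-4mb(t)\le E\Lambda\le1,\qquad\Var\Lambda\le(1+Ct^2/n)^m-1 .
$$
Both $mb(t)$ and $mt^2/n$ are at most $2v^2w(L)$. Hence $\Lambda\to1$ in $L_2(\mu_0)$. For every test, $\alpha(K)+\beta(K)\ge E\min\{1,\Lambda\}$, and the right side tends to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate} {\sl ii}]
The density will have an edge at each integer $i\ge2$, followed by a region of very small probability. Which edge the test uses depends on $\epsilon$.

{\sl The edge.} By dominated convergence, there are $0<\delta_n\le2^{-n}$ such that the $n$th term of
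$$
f(x)=\sum_{n\ge1}\min\{v(x/n)^{-2},\delta_n\}
$$
has integral at most $2^{-n}$ over $(0,\infty)$. Then $f$ is nonincreasing and integrable, and $0<f\le1$. Since $v\to\infty$, for each $i$ we have
\begin{equation}\label{gain}
v(L)^2f(iL)\ge\sum_{n\ge i}\min\{1,\delta_nv(L)^2\}\to\infty,\qquad L\to\infty .
\end{equation}
Define $\eta$ by the probabilities $p_k=c4^{-k}f(k)$. Then $\sum4^kp_k<\infty$. By (\ref{edge}),
\begin{equation}\label{mass}
P(\eta<t)\ge ct^2f(\lceil\log_2(1/t)\rceil),\qquad0<t\le1 .
\end{equation}
Since $p_0>0$, the probability that $\eta$ avoids an interval of length $1/2$ is at least some $c_0>0$, whatever the interval.

{\sl The density.} Put $L_1=1$. For $i\ge2$ put $u_i=8^{-i}\exp\{-L_{i-1}^2\}$. Then use (\ref{gain}) to choose $L_i\ge L_{i-1}+1$ such that
\begin{equation}\label{rec}
u_iv(L)^2f(iL)\ge i^3,\qquad L\ge L_i .
\end{equation}
Put $q_i=8^{-i}\exp\{-L_{i+1}^2\}$ for $i\ge1$, and $q_0=1-\sum_{i\ge2}u_i-\sum_{i\ge1}q_i>0$. Form the mixture of the laws of
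$$
i-2^{-i}\eta\ \mbox{ with weights }u_i,\ i\ge2,\qquad
i-1+2\zeta\ \mbox{ with weights }q_i,\ i\ge0 .
$$
Let $\xi_1$ be a variable with this law multiplied by an independent symmetric sign. Its density $g$ is symmetric and everywhere positive. By (\ref{conv}) and convexity, $a_g(t)\le Ct^2(1+\sum_i4^iu_i)$. So the Fisher information is finite.

{\sl The test.} Let $I_i=(i-2^{-i},i)$ and $Z_i=\{x:|x|>i,\ |x|\notin I_{i+1}\}$. Let $L=\log(1/\epsilon)\in[L_i,L_{i+1})$ with $i\ge2$, so that $i\to\infty$ as $\epsilon\to0$. Reject the hypothesis if $z_j\in Z_i$ for some $j\le\exp\{L^2\}$. We have
$$
P(\xi_1\in Z_i)\le\sum_{k\ge i+2}u_k+\sum_{k\ge i}q_k\le2\cdot8^{-i}\exp\{-L_{i+1}^2\}.
$$
Therefore $\alpha\le2\cdot8^{-i}\to0$.

{\sl The power.} We claim that
\begin{equation}\label{hit}
P(t+\xi_1\in Z_i)\ge c\,u_i\min\{t^2,1\}\,f(iL)\qquad\mbox{if }|t|\ge2^{1-iL}.
\end{equation}
By symmetry we may take $t>0$. Consider only the component $i-2^{-i}\eta$, which has weight $u_i/2$. If $t\le1/2$ and $\eta<t$, the shifted point lies in $(i,i+1/2)\subset Z_i$, and we apply (\ref{mass}). If $t>1/2$, the shifted point always exceeds $i$. It avoids $I_{i+1}$ with probability at least $c_0$, because $I_{i+1}$ is half as long as $I_i$. This proves (\ref{hit}).

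Fix $\sigma$. Let $S\in W_\sigma$ with $\|S\|\ge\rho_\epsilon$, and put $h=S/\epsilon$ and $d=\lceil(2/\epsilon)^{1/\sigma}\rceil$. For small $\epsilon$ we have $d\le\exp\{L^2\}$ and $(4d)^{-1/2}\ge2^{1-iL}$. The coordinates with $j>d$ contribute at most $1/4$ to $\|h\|^2$. So do the coordinates with $j\le d$ and $|h_j|<(4d)^{-1/2}$. Hence the set $J$ of the remaining coordinates satisfies $\sum_{j\in J}h_j^2\ge v(L)^2/2$.

If $|h_j|>2i+2$ for some $j\in J$, the test rejects whenever $|\xi_j|\le i+1$. The probability of this event tends to one. Otherwise (\ref{hit}) and (\ref{rec}) give
$$
\sum_{j\in J}P(z_j\in Z_i)\ge c\,u_i(2i+2)^{-2}v(L)^2f(iL)\ge c'i .
$$
By independence, the test then accepts with probability at most $e^{-c'i}$. Both bounds are uniform in $S$, so $\beta\to0$.
\end{proof}

\end{document}
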